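\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\levy}{L\'{e}vy }
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\D}{{\mathrm d}}
\newcommand{\ii}{{\mathrm i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\1}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{rem}[defn]{Remark}
\newcommand{\qed}{\hfill $\square$}
\newenvironment{proof}{\noindent {\bf Proof }}{\qed\vspace{0.25\baselineskip}}

\begin{document}

\title{An integral test for the nonsingularity of one-sided Markov additive processes}
\author{Claude}
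\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first passage matrix of a one-sided Markov additive process with finitely many phases may be singular in the lattice case. In the non-lattice case without subordinators it never is, and the theory of scale matrices depends on this fact.

We determine when the fact survives for countably many phases and arbitrary switching rates. Fix any family of spectrally positive \levy processes, none a subordinator. Let $\rho(\theta)$ be the infimum, over their Laplace exponents $\psi$, of the largest root $r$ of $\Re\psi(r+\ii\theta)=0$. We prove that the first passage operators are injective for every Markov modulation of the family if and only if $\int_1^\infty\rho(\theta)\theta^{-2}\,\D\theta=\infty$. The same test decides whether the two-sided exit probabilities factorise through scale operators, not necessarily bounded, for every irreducible recurrent phase process.

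For a single exponent the test amounts to unbounded variation. There are, however, two processes of unbounded variation which can be modulated so that different initial phase distributions give exactly the same phase distribution at first passage.
\end{abstract}

\section{Introduction}

A Markov additive process (MAP) $(X,J)$ consists of a Markov chain $J$ on a set $E$ of \emph{phases} and a real-valued \emph{level} $X$. The level moves as a \levy process $X^{(i)}$ during sojourns in phase $i$, and it may jump when the phase changes. We consider \emph{one-sided} processes: $X$ has no negative jumps, and no $X^{(i)}$ is a subordinator.

When $E$ is finite, the phase at the first visit to level $-x$ has transition matrix $e^{Gx}$ for some rate matrix $G$. The probabilities of reaching $-a$ before crossing $b$ form the matrix
\begin{equation}\label{e:exit}
D_{a,b}=W(b)W(a+b)^{-1},
\end{equation}
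where $W$ is the scale matrix of Kyprianou and Palmowski~\cite{kp} and Ivanovs and Palmowski~\cite{ip}. It is the product of $e^{-Gx}$ and a matrix of occupation times, so the theory requires the first passage matrix to be inverted.

Ivanovs, Latouche and Taylor~\cite{ilt} compare this theory with that of skip-free processes on a lattice, and they isolate a structural difference. On a lattice, the block $A_{-1}$ of downward rates may be singular, as it is for the $M/PH/1$ queue. The first passage matrix is then singular too, and they have to replace \eqref{e:exit} by a different formula. In probabilistic terms, a lattice process can lose information about its initial phase at a finite depth, while a non-lattice process with finitely many phases cannot.

We ask whether this is a property of non-lattice motion, or only a property of finite matrix exponentials. To separate the two, we prescribe the family $\Psi$ of Laplace exponents available to the level and leave everything else free: the countable phase space, the switching rates and the jumps at phase changes. The answer depends on one function,
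\[
\rho(\theta)=\inf_{\psi\in\Psi}\ \max\{r\ge0:\Re\psi(r+\ii\theta)\le0\}.
\]
Our main result, Theorem~\ref{t:main}, states that all MAPs built from $\Psi$ have injective first passage operators if and only if
\begin{equation}\label{e:test}
\int_1^\infty\frac{\rho(\theta)}{\theta^2}\,\D\theta=\infty .
\end{equation}
No moment or regularity condition is placed on $\Psi$. Under \eqref{e:test}, the equation for the scale matrix defines operators $W(x)$, not necessarily bounded, which satisfy \eqref{e:exit}. This needs a mild condition, met by every irreducible recurrent phase process. When \eqref{e:test} fails, the lattice phenomenon reappears, even with a positive recurrent phase process and no jumps at phase changes. A single exponent passes the test exactly when it has unbounded variation, but a pair of such exponents may fail it.

The closest work on infinite phase spaces is that of Noba~\cite{noba}. He constructs bounded scale operators for processes of Cram\'er--Lundberg type, whose phase follows a deterministic flow and jumps at a bounded rate. His proof extends the first passage semigroup to a group by a perturbation argument. Such an extension cannot be expected in general: for a Markov chain with unbounded generator, the initial law is never stably recoverable in total variation~\cite[Corollary~1.2]{kendall}. Injectivity, also called backward uniqueness, is what remains to be decided. We know of no earlier criterion for it when the switching rates are unbounded and the exponent depends on the phase.

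Section~\ref{s:prelim} contains the notation and the main theorem. In Section~\ref{s:suff} we show that \eqref{e:test} makes first passage probabilities quasi-analytic in the level; this part also covers uncountable and non-Markovian environments. Singular processes are constructed in Section~\ref{s:nec}, and two-sided exit is treated in Section~\ref{s:scale}. In Section~\ref{s:appl} we derive estimates for finite $G$ which do not depend on the number of phases, and we evaluate the test in examples. Section~\ref{s:concl} comments on the scope of the results.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and assumptions}

By an \emph{exponent} we mean a function
\[
\psi(\lambda)=\log\E[e^{-\lambda Y_1}]
=\tfrac12\sigma^2\lambda^2-\gamma\lambda+\int_0^\infty(e^{-\lambda x}-1+\lambda x\1{x<1})\,\nu(\D x),
\qquad \Re\lambda\ge0,
\]
where $Y$ is a \levy process without negative jumps whose paths are not non-decreasing. The argument $\lambda$ corresponds to $-\alpha$ in~\cite{ilt}. On $[0,\infty)$ the function $\psi$ is convex, with $\psi(0)=0$ and $\psi(\infty)=\infty$. Moreover, $\psi''$ is non-increasing on $(0,\infty)$ and $|\psi''(\lambda)|\le\psi''(\Re\lambda)$. We write
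\[
\|\psi\|=\sigma^2+|\gamma|+\int_0^\infty(1\wedge x^2)\,\nu(\D x),
\]
so that $\psi(r)\le\|\psi\|(1+r^2)$ for $r\ge0$.

The phase space $E$ is finite or countable. The process $J$ is the minimal chain with a rate matrix $Q$ such that $q_i=-Q_{ii}<\infty$, and it is sent to a cemetery state at the time $\zeta$ of killing or explosion. In phase $i$ the level has exponent $\psi_i$, and a transition from $i$ to $j$ adds an independent jump distributed as $U_{ij}\ge0$. Unless stated otherwise, $X_0=0$.

Let $\Psi$ be a non-empty family of exponents. A MAP is \emph{of type $\Psi$} if every $\psi_i$ is a positive multiple of a member of $\Psi$. Multiples do not affect $\rho$, and so we take $\Psi$ to be closed under them. They are only a convenience, because multiplying $\psi_i$ and the $i$th row of $Q$ by the same constant is a time change.

With $\tau_x=\inf\{t\ge0:X_t=x\}$ and $\tau_x^+=\inf\{t\ge0:X_t\ge x\}$, both infinite if the event does not occur before $\zeta$, we define
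\[
T_{ij}(x)=\P_i[\tau_{-x}<\infty,\,J_{\tau_{-x}}=j],\qquad
(D_{a,b})_{ij}=\P_i[\tau_{-a}<\tau_b^+,\,J_{\tau_{-a}}=j].
\]
These matrices act on columns $f\in\ell^\infty$ and on rows $\mu\in\ell^1$. The $T(x)$ form a substochastic semigroup. It is strongly continuous on $\ell^1$, because $X^{(i)}$ enters $(-\infty,0)$ immediately and so $T_{ii}(x)\to1$ as $x\downarrow0$. For finite $E$ we have $T(x)=e^{Gx}$.

We call a MAP \emph{regular} if, from every initial phase, almost surely only finitely many phase changes occur before $X$ leaves any given bounded interval. This holds if $E$ is finite, or if $J$ is irreducible and recurrent, with or without additional killing. Indeed, each sojourn in a fixed phase produces an exit with probability bounded away from zero.

\subsection{The function $\rho$}

For an exponent $\psi$ we have $\Re\psi(r+\ii\theta)=\psi(r)-V(r,\theta)$, where
\[
V(r,\theta)=\tfrac12\sigma^2\theta^2+\int_0^\infty(1-\cos\theta x)e^{-rx}\,\nu(\D x)
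\]
is non-negative and non-increasing in $r$. Let $r_*$ be the largest real zero of $\psi$. The function $r\mapsto\Re\psi(r+\ii\theta)$ is non-positive on $[0,r_*]$ and increases strictly to infinity on $[r_*,\infty)$. It therefore has a largest zero $\rho_\psi(\theta)\ge r_*$, and
\begin{equation}\label{e:rho}
\psi(r)\le V(r,\theta)\quad\mbox{if and only if}\quad r\le\rho_\psi(\theta).
\end{equation}
By definition, $\rho=\inf_{\psi\in\Psi}\rho_\psi$.

\begin{lem}\label{t:lip}
The function $\rho$ is even, and $|\rho(\theta+\eta)-\rho(\theta)|\le|\eta|$ for all $\theta,\eta\in\RR$.
\end{lem}
\begin{proof}
It is enough to consider one exponent. For $t>r_*$,
\[
\psi'(t)^2\ge\int_{r_*}^t2\psi'(s)\psi''(s)\,\D s\ge2\psi''(t)\psi(t),
\]
that is, $(\sqrt\psi)'(t)\ge\sqrt{\psi''(t)/2}$. Let $\eta\ne0$, $r=\rho_\psi(\theta)$ and $r'=r+|\eta|$. The function $\sqrt{V(r',\cdot)}$ is subadditive by Minkowski's inequality. Also, $V(r',\theta)\le V(r,\theta)=\psi(r)$ and $V(r',\eta)\le\eta^2\psi''(r')/2$. Hence
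\[
\sqrt{V(r',\theta+\eta)}\le\sqrt{\psi(r)}+|\eta|\sqrt{\psi''(r')/2}\le\sqrt{\psi(r')},
\]
and so $\rho_\psi(\theta+\eta)\le r'$. Evenness is clear.
\end{proof}

\subsection{The main result}

\begin{thm}\label{t:main}
For any non-empty family $\Psi$ of exponents, the following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{e:test} holds.
\item[(b)] For every MAP of type $\Psi$ and every $b>0$, the operator $T(b)$ is injective on $\ell^\infty$.
\item[(c)] For every MAP of type $\Psi$ and every $b>0$, distinct distributions $\mu,\mu'$ on $E$ satisfy $\mu T(b)\ne\mu'T(b)$.
\item[(d)] For every regular MAP of type $\Psi$ there are linear spaces $\mathcal V_x$, decreasing in $x>0$, and linear bijections $W(x):\mathcal V_x\to\ell^\infty$ such that \eqref{e:exit} holds for all $a,b>0$.
\item[(e)] For all $b,\eps>0$ there is an $\eta>0$ such that, for every MAP of type $\Psi$ with finitely many phases and all distributions $\mu,\mu'$ on its phases,
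\[
\|(\mu-\mu')e^{Gb}\|_1\le\eta\quad\mbox{implies}\quad\|(\mu-\mu')(I-G)^{-1}\|_1\le\eps .
\]
\end{enumerate}
If (a) fails, then each of (b), (c) and (d) fails for a MAP without killing, with all $U_{ij}=0$, and with an irreducible, non-explosive, positive recurrent phase process.
\end{thm}

In (e), $\mu(I-G)^{-1}$ is the distribution of the phase at an independent exponential depth, and $\eta$ depends only on $\Psi$, $b$ and $\eps$.

Corollary~\ref{t:inj} shows that (a) implies (b) and (c). The counterexamples are in Theorem~\ref{t:column} and Proposition~\ref{t:row}. Statement (d) is settled in Theorem~\ref{t:scale}, which also identifies $W$, and statement (e) in Proposition~\ref{t:finite}.

\section{The first passage chain and quasi-analyticity}\label{s:suff}

\subsection{A bound which is uniform in the environment}

The Markov property of $J$ is not needed in this subsection. We say that $X$ \emph{evolves in an environment of type $\Psi$} if there is a $\sigma$-field $\mathcal G$ with the following property. Given $\mathcal G$, the process $X$ is c\`adl\`ag on $[0,\zeta)$, has independent increments and no negative jumps, and
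\[
\E[e^{-\lambda(X_t-X_s)}\mid\mathcal G]=\exp\Big(\int_s^t\psi_v(\lambda)\,\D v-\lambda(S_t-S_s)\Big),\qquad s\le t<\zeta .
\]
Here the lifetime $\zeta$, the non-decreasing process $S$ and the measurable process $\psi_v\in\Psi\cup\{0\}$ are determined by $\mathcal G$, and $\|\psi_v\|$ is locally integrable on $[0,\zeta)$. We study the functions
\begin{equation}\label{e:u}
u(x)=\E[\phi_{\tau_{-x}};\tau_{-x}<\infty],\qquad x>0,
\end{equation}
where $\phi$ is a complex-valued measurable process determined by $\mathcal G$, with $|\phi|\le1$. For a MAP, $S$ is the sum of the jumps at phase changes and $\mathcal G$ is generated by $J$ and $S$. If $J_0$ has distribution $\mu$ and $\phi_t=f(J_t)$, then $u(x)=\mu T(x)f$.

Let $\Omega=\{r+\ii\theta:r<\rho(\theta)/2\}$, a domain which contains the open left half-plane. Define $\mathcal U$ as the set of $u$ in the unit ball of $L^\infty(0,\infty)$ whose transform
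\[
h(\lambda)=\int_0^\infty e^{\lambda x}u(x)\,\D x,\qquad\Re\lambda<0,
\]
extends analytically to $\Omega$ with $|h(\lambda)|\le17/|\Re\lambda|$.

\begin{lem}\label{t:compact}
The set $\mathcal U$ is convex and weak-$*$ compact. If $u\in\mathcal U$ and $\rho(\theta)>0$, then $|h(\ii\theta)|\le102/\rho(\theta)$.
\end{lem}
\begin{proof}
By Lemma~\ref{t:lip}, $\Omega$ contains the closed disc with centre $\ii\theta$ and any radius $R<\rho(\theta)/3$. On its boundary, Carleman's factor $1+(\lambda-\ii\theta)^2/R^2$ has modulus $2|\Re\lambda|/R$. By the maximum principle, the product of this factor and $h$ is bounded by $34/R$ on the disc. This gives the bound at $\ii\theta$. It also shows that the functions $h$ are locally bounded in $\Omega$, uniformly over $\mathcal U$. By Montel's theorem, $\mathcal U$ is sequentially closed in the unit ball, which is weak-$*$ compact and metrisable. Convexity is clear.
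\end{proof}

\begin{prop}\label{t:bound}
In an environment of type $\Psi$, every function \eqref{e:u} belongs to $\mathcal U$.
\end{prop}
\begin{proof}
A compact convex set contains mixtures and limits of its elements. We may therefore condition on $\mathcal G$, and assume that $\phi$ vanishes after some finite time $t^*<\zeta$. For $r>0$, the process $\exp(-rX_t-\int_0^t\psi_v(r)\,\D v)$ is a supermartingale. By the maximal inequality, $u$ decays faster than any exponential, and so $h$ is entire. The required bound is obvious for $\Re\lambda<0$.

Let $\lambda=r+\ii\theta$ with $0<2r\le\rho(\theta)$. For $\psi\in\Psi$, we have $V(r,\theta)\ge V(2r,\theta)\ge\psi(2r)^+$ by \eqref{e:rho}, and $\psi(r)\le\psi(2r)/2$ by convexity. Thus
\begin{equation}\label{e:damp}
\Re\psi(\lambda)\le-\tfrac12\psi(2r)^+ .
\end{equation}
Choose $0=t_0<\dots<t_n=t^*$ so that $\int_{t_k}^{t_{k+1}}\psi_v(2r)^+\,\D v$ is equal to 1 for $k<n-1$, and is at most 1 for $k=n-1$. Set
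\[
Y_k=X_{t_{k+1}}-X_{t_k},\qquad M_k=\sup_{t_k\le t\le t_{k+1}}(X_{t_k}-X_t).
\]
The maximal inequality and \eqref{e:damp} give
\[
\P[M_k\ge x]\le e^{1-2rx}\quad(k\le n-1),\qquad
|\E[e^{-\lambda Y_k}]|\le e^{-1/2}\quad(k<n-1).
\]

Let $u_k$ be the function \eqref{e:u} for the process $X_t-X_{t_k}$, $t\ge t_k$, extended by zero to $x\le0$, and let $h_k$ be its transform. Then $u_0=u$ and $u_n=0$. Put
\[
g_k(x)=u_k(x)-\E[u_{k+1}(x+Y_k)],\qquad x\in\RR .
\]
For $x\le0$ we have $|g_k(x)|\le1$. For $x>0$, the independence of increments shows that the event $\{M_k<x\}$ contributes equally to the two terms, so that $|g_k(x)|\le2e^{1-2rx}$. Taking transforms,
\[
\big|h_k(\lambda)-\E[e^{-\lambda Y_k}]\,h_{k+1}(\lambda)\big|\le\int_\RR e^{rx}|g_k(x)|\,\D x\le\frac{1+2e}{r}.
\]
Since $h_n=0$, iteration yields $|h_0(\lambda)|\le(1+2e)(1-e^{-1/2})^{-1}/r<17/r$.
\end{proof}

\subsection{Uniqueness}

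We use the following form of the Carleman--Tsuji inequality~\cite[Theorem~III.68]{tsuji}. Let $h$ be a non-constant entire function with maximum modulus $M(t)$ on $|\lambda|=t$. Let $K>0$ be such that the set $\{|h|>K\}$ contains none of these circles, and let $\vartheta(t)$ be its angular measure on the circle of radius $t$. Then, for $t_0$ large enough,
\begin{equation}\label{e:tsuji}
\log\log M(2R)\ge\pi\int_{t_0}^R\frac{\D t}{t\,\vartheta(t)}-O(1),\qquad R\to\infty .
\end{equation}

\begin{thm}\label{t:qa}
Assume \eqref{e:test}. If $u\in\mathcal U$ vanishes a.e.\ on a non-empty open interval, then $u=0$ a.e.
\end{thm}
\begin{proof}
Let $u$ vanish on $(a,b)$, where $0<a<b<\infty$. We first show that it vanishes beyond $b$, by the argument behind Beurling's gap theorem~\cite[Chapter~VII]{koosis}. Put $c=(b-a)/2$ and
\[
k(\lambda)=e^{-(a+c)\lambda}\Big(h(\lambda)-\int_0^ae^{\lambda x}u(x)\,\D x\Big),\qquad\lambda\in\Omega .
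\]
For $\Re\lambda<0$ the bracket is $\int_b^\infty e^{\lambda x}u(x)\,\D x$. For $\Re\lambda>0$ we bound its two terms separately. In both cases,
\[
|k(\lambda)|\le18\,e^{-c|\Re\lambda|}/|\Re\lambda| .
\]
Suppose that $\rho(\theta)\ge8$. The closed disc with centre $-1+\ii\theta$ and radius $R=\rho(\theta)/4$ lies in $\Omega$. On its boundary, the mean of $|\Re\lambda|$ is at least $2R/\pi$, and the mean of $\log|\Re\lambda|$ is $\log(R/2)\ge0$. As $\log|k|$ is subharmonic,
\[
\log|k(-1+\ii\theta)|\le\log18-c\rho(\theta)/(2\pi).
\]
By \eqref{e:test}, $\int_\RR\log|k(-1+\ii\theta)|\,(1+\theta^2)^{-1}\D\theta=-\infty$. Since $k$ is bounded and analytic on $\Re\lambda\le-1$, it is identically zero. Thus $u=0$ a.e.\ on $(a,\infty)$.

Now $h$ is entire, with $\log M(t)=O(t)$, and it is bounded by some $K$ on $\Omega\cup\{\Re\lambda\le1\}$. Suppose that $h$ is not constant. The set $\{|h|>K\}$ lies in the right half-plane and avoids the disc with centre $\ii t$ and radius $\rho(t)/4$. For large $t$, therefore,
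\[
\vartheta(t)\le\pi-\frac{\rho(t)}{4t}\qquad\mbox{and}\qquad\frac{\pi}{t\,\vartheta(t)}\ge\frac1t+\frac{\rho(t)}{4\pi t^2}.
\]
By \eqref{e:tsuji} and \eqref{e:test}, $R^{-1}\log M(2R)\to\infty$, a contradiction. So $h$ is constant, and the constant is $h(-\infty)=0$.
\end{proof}

\begin{cor}\label{t:inj}
Assume \eqref{e:test}. For every MAP of type $\Psi$ and every $b>0$, the operator $T(b)$ is injective both on $\ell^\infty$ and on $\ell^1$.
\end{cor}
\begin{proof}
For $\mu\in\ell^1$ and $f\in\ell^\infty$, the function $x\mapsto\mu T(x)f$ is continuous on $[0,\infty)$, and it is a multiple of an element of $\mathcal U$. If $T(b)f=0$ or $\mu T(b)=0$, it vanishes for $x\ge b$, hence everywhere, and so $\mu f=0$. In the first case $\mu$ is arbitrary, and in the second case $f$ is.
\end{proof}

\begin{rem}\em
Backward uniqueness has been deduced from resolvent bounds before, notably by Lasiecka, Renardy and Triggiani~\cite{lrt}. They need bounds along rays, which Proposition~\ref{t:bound} supplies only when $\rho$ grows linearly. If all the $\psi_i$ are equal and $U_{ij}=0$, then $T$ is obtained from the semigroup of $J$ by subordination. In that commutative case one may also appeal to Nyman's theorem on ideals of $L^1(0,\infty)$~\cite{nyman}, and analyticity is studied by Carasso and Kato~\cite{ck}.
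\end{rem}

\section{Singular non-lattice processes}\label{s:nec}

Throughout this section, the integral in \eqref{e:test} is assumed to be finite.

\subsection{A null vector for $T(b)$}

\begin{thm}\label{t:column}
There is a MAP of type $\Psi$ such that $T(b)$ is not injective on $\ell^\infty$ for any $b>0$. It has no killing, all $U_{ij}$ are zero, $\sup_i\|\psi_i\|<\infty$, and $J$ is irreducible, non-explosive and positive recurrent.
\end{thm}

We shall construct eigenvectors of $T(x)$ which depend analytically on a point of $\CC_+=\{z:\Re z>0\}$, and then superpose them so that they cancel from depth $b$ on. There are five steps. We measure distances in $\CC_+$ by
\[
\delta(z,w)=\frac{|z-w|}{\sqrt{\Re z\,\Re w}},
\]
which is twice the hyperbolic sine of half the hyperbolic distance. By the Schwarz--Pick lemma, analytic maps of $\CC_+$ into itself do not increase $\delta$. The number $t=\sqrt{\Re z/\Re w}$ satisfies $|t-1/t|\le\delta$, so that $\max(t,1/t)\le1+\delta$ and
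\begin{equation}\label{e:delta}
|z-w|\le\delta(1+\delta)\min(\Re z,\Re w),\qquad\delta=\delta(z,w).
\end{equation}

The first step is the only place where the finiteness of the integral is used. It is a case of the angular derivative criterion for Lipschitz domains (see Burdzy~\cite{burdzy}), and we include a proof.

\begin{lem}\label{t:map}
{\bf (Step 1)} There is an analytic map $\Lambda$ from $\CC_+$ into $\mathcal D=\{r+\ii\theta:r>1+2\rho(\theta)\}$ such that $\Re\Lambda(z)\ge\Re z$.
\end{lem}
\begin{proof}
The Poisson integral
\[
p(r+\ii\theta)=\frac1\pi\int_\RR\frac{r\,(1+2\rho(t))}{r^2+(t-\theta)^2}\,\D t
\]
is finite on $\CC_+$, and $p(r)/r\to0$ as $r\to\infty$ by dominated convergence. If $r=1+2\rho(\theta)$, then $1+2\rho(t)\ge r/2$ for $|t-\theta|\le r/4$, by Lemma~\ref{t:lip}. It follows that $\Re\lambda\le20\,p(\lambda)$ on $\partial\mathcal D$.

Since $\mathcal D$ is a Jordan domain on the sphere, there is a conformal map $\Lambda$ of $\CC_+$ onto $\mathcal D$ which extends to a homeomorphism of the closures and fixes $\infty$. The functions $\Re\Lambda$ and $p\circ\Lambda$ are positive, harmonic, and continuous up to the imaginary axis. By the Herglotz representation, each is the Poisson integral of its boundary values plus a non-negative multiple of $\Re z$. Let $c$ be this multiple for $\Re\Lambda$. If $c=0$, then $\Re\Lambda\le20\,p\circ\Lambda$ on $\CC_+$, so that $r\le20\,p(r)$ for all large $r$, which is false. Hence $c>0$, and $z\mapsto\Lambda(z/c)$ has the required properties.
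\end{proof}

\begin{lem}\label{t:osc}
{\bf (Step 2)} There is an absolute constant $C_0$ with the following property. Let $\psi$ be an exponent and let $\lambda_0=r_0+\ii\theta_0$, with $r_0\ge1$ and $r_0>2\rho_\psi(\theta_0)$. Then
\[
\Re\psi(\lambda_0)\ge\psi(r_0)/2>0,\qquad\|\psi\|\le C_0\Re\psi(\lambda_0),
\]
and, for all $\lambda\in\CC_+$,
\begin{equation}\label{e:osc}
|\psi(\lambda)-\psi(\lambda_0)|\le C_0\,\delta(1+\delta)^3\,\Re\psi(\lambda_0),\qquad\delta=\delta(\lambda,\lambda_0).
\end{equation}
\end{lem}
\begin{proof}
Write $\beta=\psi(r_0)$, and let $C$ stand for absolute constants. By convexity and \eqref{e:rho},
\[
\beta/2\ge\psi(r_0/2)>V(r_0/2,\theta_0)\ge V(r_0,\theta_0)\ge0,
\]
which proves the first claim. Furthermore,
\[
\beta\ge\psi(r_0)-2\psi(r_0/2)=\tfrac14\sigma^2r_0^2+\int_0^\infty(1-e^{-r_0x/2})^2\,\nu(\D x),
\]
and so
\begin{equation}\label{e:size}
\sigma^2r_0^2+\int_0^\infty(1\wedge r_0^2x^2)\,\nu(\D x)\le C\beta .
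\end{equation}
For $0<r\le r_0$ we have $r^2x^2e^{-rx}\le1\wedge r_0^2x^2$, and hence $r^2\psi''(r)\le C\beta$. Taylor's formula between $r_0$ and $r_0/2$ now gives $|\psi'(r_0)|\le C\beta/r_0$. By the Cauchy--Schwarz inequality,
\[
|\psi'(\lambda_0)-\psi'(r_0)|
=\Big|\ii\sigma^2\theta_0+\int_0^\infty x(1-e^{-\ii\theta_0x})e^{-r_0x}\nu(\D x)\Big|
\le\sqrt{2\psi''(r_0)V(r_0,\theta_0)},
\]
so that $|\psi'(\lambda_0)|\le C\beta/r_0$ too. Taylor's formula on the segment from $\lambda_0$ to $\lambda$ yields
\[
|\psi(\lambda)-\psi(\lambda_0)|\le C\beta(t+t^2),\qquad t=|\lambda-\lambda_0|/\min(r_0,\Re\lambda),
\]
and \eqref{e:osc} follows from \eqref{e:delta}. Finally,
\[
\gamma=\sigma^2r_0-\psi'(r_0)+\int_0^\infty x(\1{x<1}-e^{-r_0x})\,\nu(\D x).
\]
As $r_0\ge1$, the integrand is at most $1\wedge r_0^2x^2$ in modulus, and \eqref{e:size} gives the bound on $\|\psi\|$.
\end{proof}

The third step is an atomic decomposition in a Bergman space, in the manner of Coifman and Rochberg~\cite{cr}. We need its constant to be independent of the weight. For an integer $n\ge4$, put
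\[
k_w(z)=\frac{(4\Re w)^n}{(z+\bar w)^{2n}},\qquad
m(\D w)=\frac{2n-1}{4\pi}\,\frac{\D A(w)}{(\Re w)^2},
\]
where $A$ is area, and let $\mathcal B$ be the Banach space of analytic functions on $\CC_+$ with finite norm
\[
\|g\|_{\mathcal B}=\int_{\CC_+}|g(w)|(\Re w)^n\,m(\D w).
\]
The identity $|z+\bar w|^2=|z-w|^2+4\Re z\Re w$ and the formula for the area of a hyperbolic disc give
\begin{equation}\label{e:kernel}
(\Re z)^n|k_w(z)|=\Big(1+\frac{\delta(z,w)^2}4\Big)^{-n},\qquad
m\{w:\delta(z,w)\le t\}=\frac{2n-1}{4}\,t^2 .
\end{equation}
Let $Z$ be the set of points of $\CC_+$ with rational coordinates.

\begin{lem}\label{t:atoms}
{\bf (Step 3)} Every $g\in\mathcal B$ can be written as $g=\sum_{v\in Z}c_vk_v$, with $\sum_v|c_v|\le2\|g\|_{\mathcal B}$.
\end{lem}
\begin{proof}
We first recall why the reproducing formula
\begin{equation}\label{e:repro}
g(z)=\int_{\CC_+}g(w)(\Re w)^nk_w(z)\,m(\D w)
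\end{equation}
holds. The integral converges absolutely by \eqref{e:kernel}, and its integrand equals
\[
g(w)\Big(\frac{w+\bar z}{2\Re z}\Big)^{2n}\Big(1+\frac{\delta(z,w)^2}4\Big)^{-2n}.
\]
This is an analytic function of $w$ times a weight which has total mass one and is constant on hyperbolic circles around $z$. So \eqref{e:repro} is the mean value property.

By \eqref{e:kernel}, $\|k_w\|_{\mathcal B}=(2n-1)/(n-1)$ for all $w$, and Scheff\'e's lemma shows that $w\mapsto k_w$ is continuous in $\mathcal B$. Thus \eqref{e:repro} is a Bochner integral, and $g$ lies in the closed absolutely convex hull of the functions $\|g\|_{\mathcal B}\,k_v$, $v\in Z$. Choose a finite combination of the $k_v$, with coefficients of total modulus at most $\|g\|_{\mathcal B}$, which is within $\|g\|_{\mathcal B}/2$ of $g$. Repeating this with the successive remainders gives the result.
\end{proof}

\paragraph{Step 4: The phase process.}
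For each $w\in Z$, since $\Lambda(w)\in\mathcal D$, we can choose $\psi_w\in\Psi$ so that Lemma~\ref{t:osc} applies with $\lambda_0=\Lambda(w)$. We scale it so that $\Re\psi_w(\Lambda(w))=3$. Then $\|\psi_w\|\le3C_0$. Put
\[
g_w(z)=\big(\psi_w(\Lambda(w))-\psi_w(\Lambda(z))\big)\,k_w(z).
\]
By \eqref{e:osc}, the Schwarz--Pick lemma and \eqref{e:kernel},
\[
\|g_w\|_{\mathcal B}\le3C_0\,\frac{2n-1}{2}\int_0^\infty t^2(1+t)^3(1+t^2/4)^{-n}\,\D t .
\]
The substitution $t=s/\sqrt n$ shows that the right-hand side is $O(n^{-1/2})$. We fix $n$ so that it is at most $1/4$. Applying Lemma~\ref{t:atoms} and separating the real and imaginary parts of the coefficients, we obtain
\[
g_w=\sum_{v\in Z}\ \sum_{\omega'\in\{\pm1,\pm\ii\}}c_w(v,\omega')\,\omega'k_v,
\]
where the $c_w(v,\omega')$ are non-negative, with sum $c_w\le1$.

Let $\Gamma$ be the group of all roots of unity. Taking $\xi_w\in\Gamma$ close to 1 and on the appropriate side of the real axis, we can find $\kappa_w\ge0$ such that
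\[
\kappa_w\Im\xi_w=-\Im\psi_w(\Lambda(w)),\qquad\kappa_w(1-\Re\xi_w)\le1 .
\]
Set $e_w=3-c_w-\kappa_w(1-\Re\xi_w)$, so that $e_w\ge1$ and
\begin{equation}\label{e:balance}
\kappa_w(\xi_w-1)-c_w-e_w=-\psi_w(\Lambda(w)).
\end{equation}

The phase space is $E=\{o\}\cup(Z\times\Gamma)$. In phase $(w,\omega)$ the level has exponent $\psi_w$, and the phase moves
\begin{itemize}
\item to $(v,\omega\omega')$ at rate $c_w(v,\omega')$,
\item to $(w,\omega\xi_w)$ at rate $\kappa_w$,
\item to $o$ at rate $e_w$.
\end{itemize}
Rates with the same destination are added, and moves from a phase to itself are ignored. In phase $o$ we use any exponent in $\Psi$. From $o$ the chain moves to every $(w,\omega)$ at a positive rate; these rates sum to 1 and are the same for $(w,\omega)$ and $(w,-\omega)$.

Moves other than those of the second kind occur at a total rate of at most 3, and between two of them the rate $\kappa_w$ is constant. So $J$ is non-explosive. It is irreducible, and it is positive recurrent because $e_w\ge1$.

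For $\Re z\ge1$, define
\[
f_z(o)=0,\qquad f_z(w,\omega)=\omega k_w(z).
\]
Then $|f_z|\le1$ by \eqref{e:kernel}. We have $Qf_z(o)=0$ by symmetry, and \eqref{e:balance} gives
\[
Qf_z(w,\omega)=\omega g_w(z)-\omega\psi_w(\Lambda(w))k_w(z)=-\psi_w(\Lambda(z))f_z(w,\omega).
\]
In other words,
\begin{equation}\label{e:null}
Qf_z(i)+\psi_i(\Lambda(z))f_z(i)=0,\qquad i\in E .
\end{equation}

\paragraph{Step 5: Superposition.}
By \eqref{e:null}, $e^{-\Lambda(z)X_t}f_z(J_t)$ is a local martingale, localised by the exit times of $J$ from finite sets. It is bounded up to $\tau_{-x}$, and it vanishes in phase $o$. We stop it at the earlier of $\tau_{-x}$ and the first visit to $o$ after time $t$, and let $t\to\infty$. This gives
\begin{equation}\label{e:eigen}
T(x)f_z=e^{-x\Lambda(z)}f_z,\qquad x\ge0 .
\end{equation}
Fix $b>0$ and define
\begin{equation}\label{e:super}
u(x,i)=\Re\Big\{\frac1{2\pi\ii}\int_{1-\ii\infty}^{1+\ii\infty}e^{bz-x\Lambda(z)}f_z(i)\,\frac{\D z}{z^6}\Big\},\qquad x\ge0 .
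\end{equation}
The vector $f=u(0,\cdot)$ is bounded, and $T(x)f=u(x,\cdot)$ by \eqref{e:eigen} and Fubini's theorem.

If $x\ge b$, then $|e^{bz-x\Lambda(z)}|\le1$ on $\Re z\ge1$ by Lemma~\ref{t:map}. Moving the line of integration to the right, we find that $u(x,\cdot)=0$. On the other hand, for real $w\in Z$, the entry $f(w,1)$ is the value at $b$ of the inverse Laplace transform of $(4w)^n(z+w)^{-2n}z^{-6}$. This is a convolution of two positive functions, so that $f(w,1)>0$. Thus $f\ne0$ and $T(b)f=0$, which proves Theorem~\ref{t:column}. \qed

\subsection{Time reversal and the initial distribution}

Let $\pi$ be the stationary distribution of the chain just constructed. Let $(\widehat X,\widehat J)$ be the MAP with the same exponents and with rates $\widehat Q_{ij}=\pi_jQ_{ji}/\pi_i$. Its phase process is the time reversal of $J$, and is again irreducible, non-explosive and positive recurrent.

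\begin{prop}\label{t:row}
For every $b>0$ there are distributions $\mu,\mu'$ on $E$, with disjoint supports, such that $\mu\widehat T(b)=\mu'\widehat T(b)$.
\end{prop}
\begin{proof}
Let $\mathcal A_i$ be the generator of $X^{(i)}$, and write $\mathcal Lv(x,i)=\mathcal A_iv(x,i)+\sum_jQ_{ij}v(x,j)$. Since the jumps are positive, $\mathcal Lv(x,i)$ involves only levels in $[x,\infty)$. By \eqref{e:delta} and the Schwarz--Pick lemma, $\Lambda(z)=O(|z|^2)$ on $\Re z=1$. Hence the function $u$ in \eqref{e:super} has two continuous derivatives in $x$, bounded uniformly in $(x,i)$. By \eqref{e:null}, $\mathcal Lu=0$ for $x>0$.

Choose $j_0\in E$ and $\eps\in(0,b)$ with $u(\eps,j_0)\ne0$. Let $\chi$ be a smooth function equal to 0 on $(-\infty,\eps/2]$ and to 1 on $[\eps,\infty)$. Put $v=\chi u$, which is supported by levels in $[0,b]$, and
\[
g=-\mathcal Lv=\chi\,\mathcal A_iu-\mathcal A_iv .
\]
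The function $g$ vanishes for $x>\eps$, and it is bounded because $\sup_i\|\psi_i\|<\infty$. For $x<-1$ we have $|g(x,i)|\le\|v\|_\infty\,\nu_i([-x,b-x])$, and so $g$ is integrable with respect to $\D x\otimes\pi$.

Let $P_t$ be the semigroup of $(X,J)$, and let $P_t^*$ be that of $(Y,\widehat J)$, where $Y_t=Y_0-\widehat X_t$. Given the phase path, the law of the increment of the level depends only on the time spent in each phase. The two semigroups are therefore adjoint for the pairing
\[
\langle v,\varphi\rangle=\sum_i\pi_i\int_\RR v(x,i)\varphi(x,i)\,\D x .
\]
In particular, $\D x\otimes\pi$ is invariant, and $P_t$ is strongly continuous on $L^1(\D x\otimes\pi)$. Dynkin's formula gives $v-P_tv=\int_0^tP_sg\,\D s$.

The process $Y$ has no positive jumps. Let $\tau$ be its hitting time of $b+\eps$. Let $\phi\in\ell^\infty$, and let $l$ be either the zero function or $l(y,i)=v(y,i)\1{y>\eps,\,i=j_0}$. Define
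\[
\varphi(y,i)=\E_{y,i}\Big[\int_0^\tau l(Y_t,\widehat J_t)\,\D t+\phi(\widehat J_\tau)\1{\tau<\infty}\Big],\qquad y\le b+\eps,
\]
and $\varphi=0$ at higher levels. This function is bounded: there are $t_0,p_0>0$ such that, from every point in the support of $l$, the process reaches $b+\eps$ within time $t_0$, without changing phase, with probability at least $p_0$.

For $y\le b$ and $r>0$, the maximal inequality gives $\P_{y,i}[\tau\le t]\le\exp(-r\eps+Ct(1+r^2))$, where $C=\sup_i\|\psi_i\|$. With $r=t^{-1/2}$ this is $o(t)$ as $t\downarrow0$. By the Markov property,
\[
\varphi-P_t^*\varphi=\int_0^tP_s^*l\,\D s+o(t)
\]
uniformly on the support of $v$. We divide the identity $\langle v-P_tv,\varphi\rangle=\langle v,\varphi-P_t^*\varphi\rangle$ by $t$ and let $t\downarrow0$, to obtain $\langle g,\varphi\rangle=\langle v,l\rangle$.

For $y\le\eps$ we have $\varphi(y,\cdot)=\widehat T(\eps-y)\varphi(\eps,\cdot)$. Consequently,
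\[
\bar\mu\,\varphi(\eps,\cdot)=\langle v,l\rangle,\qquad\mbox{where}\quad
\bar\mu_j=\sum_i\pi_i\int_{-\infty}^\eps g(y,i)\widehat T_{ij}(\eps-y)\,\D y
\]
defines an element of $\ell^1$. The first choice of $l$, with $\phi$ arbitrary, shows that $\bar\mu\widehat T(b)=0$. For the second choice, $\langle v,l\rangle>0$, and so $\bar\mu\ne0$.

The null space of $\widehat T(b)$ in $\ell^1$ is invariant under the semigroup. If it were spanned by $\bar\mu$, strong continuity would give $\bar\mu\widehat T(x)=e^{cx}\bar\mu$ for some real $c$, which is impossible at $x=b$. It therefore has dimension at least two, and contains a non-zero vector whose entries sum to zero. We take for $\mu$ and $\mu'$ its normalised positive and negative parts.
\end{proof}

\section{Two-sided exit and scale operators}\label{s:scale}

\begin{lem}\label{t:kernel}
For $a,b>0$, the operators $D_{a,b}$ and $T(a)$ have the same null space in $\ell^\infty$.
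\end{lem}
\begin{proof}
Let $K_{ij}$ be the probability, starting in phase $i$, of reaching $[b,\infty)$ before $-a$ and then first returning to level 0 in phase $j$. Only finitely many such round trips can precede a finite $\tau_{-a}$. Hence
\[
T(a)=D_{a,b}+KT(a)\qquad\mbox{and}\qquad T(a)=\sum_{k\ge0}K^kD_{a,b}.
\]
Each identity gives one inclusion.
\end{proof}

Let $W_i$ be the scalar scale function determined by
\[
\int_0^\infty e^{-rx}W_i(x)\,\D x=(\psi_i(r)-q_i)^{-1}
\]
for large $r$; it is positive on $(0,\infty)$. Consider measurable functions $\bs w=(w_i)_{i\in E}$ on $(0,c]$, bounded uniformly in $i$ and extended by zero to $(-\infty,0]$. Write $(\mathcal Q\bs w)_i(y)=\sum_{j\ne i}Q_{ij}\E[w_j(y-U_{ij})]$. The \emph{scale equation} with datum $\bs v\in\RR^E$ is
\begin{equation}\label{e:scale}
w_i(y)=W_i(y)v_i-\int_0^yW_i(y-t)(\mathcal Q\bs w)_i(t)\,\D t,\qquad0<y\le c,\ i\in E .
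\end{equation}
For finite $E$, the transform of the scale matrix is the inverse of the matrix exponent of the MAP~\cite[Theorem~1]{ip}. Taking transforms in \eqref{e:scale} shows that its solution is then $\bs w(y)=W(y)\bs v$.

\begin{lem}\label{t:harm}
Let the MAP be regular. A bounded $\bs w$ solves \eqref{e:scale} for some $\bs v$ if and only if $\bs w(y)=D_{c-y,y}\,\bs w(c)$ for all $0<y\le c$.
\end{lem}
\begin{proof}
Setting $y=c$ in \eqref{e:scale} determines $\bs v$. After it is eliminated, the equation reads
\begin{equation}\label{e:mean}
w_i(y)=\frac{W_i(y)}{W_i(c)}\,w_i(c)+\int_0^c\Big(\frac{W_i(y)W_i(c-t)}{W_i(c)}-W_i(y-t)\Big)(\mathcal Q\bs w)_i(t)\,\D t,
\end{equation}
with $W_i=0$ on $(-\infty,0)$. Consider $y-X^{(i)}$, killed at rate $q_i$ and on leaving $(0,c)$. By~\cite[Theorems~8.1 and~8.7]{kyp}, the first ratio is its probability of exit at $c$, and the bracket is its potential density. Thus \eqref{e:mean} states that the expectation of $w_{J_t}(y-X_t)$ is preserved when the process is stopped at the first phase change or at the exit from $(0,c)$, whichever comes first.

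By the strong Markov property, $y\mapsto D_{c-y,y}f$ has this property for every $f\in\ell^\infty$. Conversely, iterating \eqref{e:mean} bounds the entries of $\bs w(y)-D_{c-y,y}\bs w(c)$ by a constant times the probability that at least $k$ phase changes precede the exit. This tends to zero as $k\to\infty$, by regularity.
\end{proof}

\begin{thm}\label{t:scale}
Assume \eqref{e:test}, and consider a regular MAP of type $\Psi$.
\begin{enumerate}
\item For every $\bs v\in\RR^E$ and $c>0$, equation \eqref{e:scale} has at most one bounded solution on $(0,c]$.
\item Let $\mathcal V_c$ be the space of those $\bs v$ for which it has one, and put $W(c)\bs v=\bs w(c)$. Then $W(c):\mathcal V_c\to\ell^\infty$ is a linear bijection, and \eqref{e:exit} holds for all $a,b>0$.
\end{enumerate}
If \eqref{e:test} fails, then for the MAP of Theorem~\ref{t:column} the first statement is false, and no factorisation \eqref{e:exit} with linear bijections exists.
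\end{thm}
\begin{proof}
Let $\bs w$ be a bounded solution on $(0,c]$ with datum zero. Then $y\mapsto\bs w(y-1)$ is a solution on $(0,c+1]$, and it vanishes at $y=1$. By Lemma~\ref{t:harm}, $D_{c,1}\bs w(c)=0$. Lemma~\ref{t:kernel} and Corollary~\ref{t:inj} give $\bs w(c)=0$, and then $\bs w=0$ by Lemma~\ref{t:harm}. This proves the first statement.

It follows that $W(c)$ is well defined, that the spaces $\mathcal V_c$ decrease, and that $\bs w(y)=W(y)\bs v$ for $0<y\le c$. By Lemma~\ref{t:harm}, each $f\in\ell^\infty$ is the terminal value of exactly one bounded solution, namely $y\mapsto D_{c-y,y}f$. A solution determines its datum, and so $W(c)$ is a bijection. Taking $c=a+b$ and $y=b$ gives \eqref{e:exit}.

The MAP of Theorem~\ref{t:column} is regular, and by Lemma~\ref{t:kernel} none of its operators $D_{a,b}$ is injective. This excludes the factorisation. If $D_{a,b}f=0$ with $f\ne0$, then $\bs w(y)=D_{a+b-y,y}f$ is a non-zero bounded solution on $(0,a+b]$. For $y\le b$ it equals $D_{b-y,y}D_{a,b}f=0$, and so its datum is zero.
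\end{proof}

\section{Applications}\label{s:appl}

\subsection{Finitely many phases}

The next proposition completes the proof of Theorem~\ref{t:main}.

\begin{prop}\label{t:finite}
Statement (e) of Theorem~\ref{t:main} is equivalent to \eqref{e:test}.
\end{prop}
\begin{proof}
Suppose that (e) fails for some $b$ and $\eps$. Then there are functions
\[
u_k(x)=\tfrac12(\mu_k-\mu_k')e^{G_kx}f_k,\qquad\|f_k\|_\infty\le1,
\]
which tend to zero uniformly on $[b,\infty)$ and satisfy $\int_0^\infty e^{-x}u_k(x)\,\D x\ge\eps/2$. They belong to $\mathcal U$. By Lemma~\ref{t:compact} they have a weak-$*$ limit point in $\mathcal U$, which is not zero but vanishes on $(b,\infty)$. By Theorem~\ref{t:qa}, \eqref{e:test} fails.

Conversely, suppose that \eqref{e:test} fails, and take the MAP and the distributions of Proposition~\ref{t:row}. Kill the process when the phase leaves a finite set $E_k$, where $E_k\uparrow E$, and let $\mu_k,\mu_k'$ be $\mu,\mu'$ conditioned on $E_k$. Since there is no explosion, $e^{G_kx}\uparrow\widehat T(x)$ entrywise. Hence $(\mu_k-\mu_k')e^{G_kb}\to0$ in $\ell^1$, while
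\[
(\mu_k-\mu_k')(I-G_k)^{-1}\longrightarrow\int_0^\infty e^{-x}(\mu-\mu')\widehat T(x)\,\D x .
\]
The limit is not zero, because the resolvent of a strongly continuous semigroup is injective. So (e) fails.
\end{proof}

The function $\rho$ also gives the largest possible size of the resolvent of $G$, up to an absolute constant. Condition \eqref{e:test} is not needed for this.

\begin{cor}
Let $\rho(\theta)>0$. With the supremum taken over all MAPs of type $\Psi$ with finitely many phases,
\[
\frac1{\rho(\theta)}\le\sup\|(G+\ii\theta I)^{-1}\|_\infty\le\frac{102}{\rho(\theta)} .
\]
\end{cor}
\begin{proof}
The transform of $e^{Gx}f$ is $-(G+\lambda I)^{-1}f$, so the upper bound follows from Proposition~\ref{t:bound} and Lemma~\ref{t:compact}.

Now let $\lambda=r+\ii\theta$ with $r>\rho(\theta)$, and choose $\psi\in\Psi$ with $\Re\psi(\lambda)>0$. As in \eqref{e:balance}, write $-\psi(\lambda)=\kappa(\xi-1)-q$ with $\xi\in\Gamma$, $\kappa\ge0$ and $q>0$. Take the powers of $\xi$ as phases, all with exponent $\psi$. Multiply the phase by $\xi$ at rate $\kappa$, and kill at rate $q$. For $f(\omega)=\omega$, optional stopping gives $e^{Gx}f=e^{-\lambda x}f$. Thus $-r$ is an eigenvalue of $G+\ii\theta I$, and we let $r\downarrow\rho(\theta)$.
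\end{proof}

\subsection{Evaluating the test}

\begin{cor}\label{t:single}
A single exponent satisfies \eqref{e:test} if and only if the \levy process has unbounded variation.
\end{cor}
\begin{proof}
Recall that $\psi(r)/r$ has a positive limit as $r\to\infty$, and that this limit is finite exactly in the case of bounded variation. From $\psi(\rho_\psi(\theta))\le V(0,\theta)$ we get $\rho_\psi(\theta)\le C(1+V(0,\theta))$. In the case of bounded variation,
\[
\int_1^\infty V(0,\theta)\theta^{-2}\,\D\theta\le2\int_0^\infty(1\wedge x)\,\nu(\D x)<\infty,
\]
and \eqref{e:test} fails.

Conversely, if \eqref{e:test} fails, then $\Re\psi(\Lambda(z))$ is a positive harmonic function on $\CC_+$ by Lemmas~\ref{t:map} and~\ref{t:osc}. By Harnack's inequality it is $O(t)$ at $z=t\to\infty$. The same two lemmas show that it is at least $\psi(t)/2$ for large $t$. So $\psi(t)=O(t)$.
\end{proof}

\begin{cor}\label{t:pair}
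There are two exponents, each of unbounded variation, which together fail \eqref{e:test}.
\end{cor}
\begin{proof}
Let $x_k=4^{-k^2}$, let $I_1$ and $I_2$ be the odd and the even positive integers, and put
\[
\psi^{(p)}(\lambda)=\lambda+\sum_{k\in I_p}x_k^{-1}(e^{-\lambda x_k}-1+\lambda x_k),\qquad p=1,2 .
\]
Both \levy measures satisfy $\int x^2\,\nu(\D x)<\infty=\int_0^1x\,\nu(\D x)$. Since $\psi^{(p)}(r)\ge r$, the root $\rho_{\psi^{(p)}}(\theta)$ is at most the corresponding $V(0,\theta)$, and hence at most $\sum_{k\in I_p}\min(2/x_k,\theta^2x_k/2)$. The minimum of two sums of non-negative terms is at most the sum of the pairwise minima. Therefore
\[
\int_0^\infty\frac{\rho(\theta)}{\theta^2}\,\D\theta
\le\sum_{k<l}\int_0^\infty\min\Big(\frac2{x_k},\frac{\theta^2x_l}2\Big)\frac{\D\theta}{\theta^2}
=2\sum_{k<l}\sqrt{\frac{x_l}{x_k}}\le2\sum_{k<l}2^{-k-l}<\infty .
\]
\end{proof}

Each of these two processes is nonsingular under every modulation, but they oscillate on alternating scales, and the phase process of Section~\ref{s:nec} exploits this by switching between them. There is an analogy with Mandelbrojt's decomposition of a smooth function into two quasi-analytic ones~\cite{mandelbrojt}.

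\paragraph{A uniform Gaussian component.}
Suppose that $\sigma^2\ge c\|\psi\|$ for all $\psi\in\Psi$ and some $c>0$. At $r=\rho_\psi(\theta)$ we have $\sigma^2\theta^2/2\le\psi(r)\le\|\psi\|(1+r^2)$. So $\rho$ grows linearly, and \eqref{e:test} holds.

\paragraph{Modulated Brownian motion.}
If $\nu=0$ and $\sigma>0$, then $\rho_\psi(\theta)=s+\sqrt{s^2+\theta^2}$ with $s=\gamma/\sigma^2$. A family of such exponents satisfies \eqref{e:test} if and only if the ratios $\gamma/\sigma^2$ are bounded below.

\paragraph{Stable processes.}
For $\psi(\lambda)=\lambda^\beta$ with $1<\beta\le2$, we have $\rho_\psi(\theta)=|\theta|\cot(\pi/(2\beta))$. A family of such exponents satisfies \eqref{e:test} if and only if its indices are bounded away from 1.

\section{Conclusion}\label{s:concl}

Once infinitely many phases are allowed, singular first passage is no longer confined to lattice processes. The families of \levy processes which exclude it are exactly those which satisfy \eqref{e:test}. We close with two comments on the scope of this statement.

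\subsection{General phase spaces}

The counterexamples need only countably many phases, whereas Proposition~\ref{t:bound} and Theorem~\ref{t:qa} hold in any environment of type $\Psi$. Suppose that $(X,J)$ is a strong Markov additive process in such an environment, that $J$ is right-continuous in a separable metric space and determined by $\mathcal G$, and that $\tau_{-x}\downarrow0$ a.s.\ as $x\downarrow0$. Under \eqref{e:test}, the law of $J_{\tau_{-b}}$ still determines that of $J_0$. Indeed, $\mu T(b)=\mu'T(b)$ implies that $\mu T(x)f=\mu'T(x)f$ for a.e.\ $x$, for each bounded continuous $f$, and we let $x\downarrow0$ through such values.

\subsection{Individual processes}

The test concerns all modulations of a family at once. When it fails, a particular MAP of type $\Psi$ may still be nonsingular, as every one with finitely many phases is. When it holds, the operators $W(x)$ are identified by the scale equation \eqref{e:scale}. We do not assert that they are defined on all of $\ell^\infty$, or that they have a convergent Laplace transform.

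\end{document}
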